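# The Learning Curve of Reductions for Contextual Submodular Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A reduction for list prediction learns to output $m$ items under a submodular reward by calling a learner for individual policies. It competes with the best list of $k$ policies from a class of size $N$. Ross et al. (2013) showed that one no-regret learner suffices, with additive error $O(\sqrt{\min(m,k)\ln N/T})$ after $T$ examples. We determine how far any reduction can improve on this. We give an explicit learning curve and a single-learner algorithm that attains it. We then prove unconditionally that no reduction making $N^{o(1)}$ calls does better, up to a factor $(1+o(1))k/(k-1)$ in the number of examples. The known error term has the right order when $m=\Theta(k)$, and is loose for both shorter and longer lists. We also prove that training one classifier per position suffers from data starvation: it can need $\Omega(e^{m/k}k^2/m^2)$ times as many examples as our single learner.

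## 1 Introduction

A recommender that fills several slots, or a motion planner that tries several seed trajectories, is judged on its list as a whole. The reward is typically monotone and submodular. Searching over all lists of policies is impractical, so such systems are trained by reduction to a learner that fits one policy at a time.

Ross, Zhou, Yue, Dey and Bagnell (2013) gave a simple reduction called SCP. It keeps one distribution over a class of $N$ policies and builds a list from $m$ independent draws. If OPT is the value of the best list of $k$ policies, then after $T$ examples SCP has value at least

$$(1-e^{-m/k})\,\mathrm{OPT}-O\Big(\sqrt{\min(m,k)\ln N/T}\Big).\tag{1}$$

They also expected, and observed in experiments, that one shared learner uses data better than one learner per position. Their bounds do not separate the two designs.

In this paper we find the best guarantee that a reduction can offer at each sample size. For $m=k$ large and $\mathrm{OPT}=1$, it is

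$$1-e^{-\theta},\qquad\text{where }\theta\in(0,1]\text{ solves }\ \theta-1-\ln\theta=\frac{k\ln N}{T}.$$

| $T/(k\ln N)$ | 1 | 2 | 10 | 100 | $\infty$ |
|---|---|---|---|---|---|
| Best guarantee | 0.147 | 0.260 | 0.460 | 0.579 | 0.632 |

We give the curve for all $m$, $k\ge2$ and OPT. A single learner attains it, using the prediction rule of SCP and a new training signal (Theorem 1). The matching lower bound allows unlimited computation and arbitrary output predictors. When $T=\Theta(k\ln N)$, it even allows a subroutine that fits $o(k)$ policies jointly (Theorem 2). Finally, position-by-position training falls short of the curve, by a factor in sample size that is exponential in $m/k$ (Theorem 3).

## 2 Related Work

Two lines of work bear on our question. The first designs reductions. Streeter and Golovin (2008) and Radlinski et al. (2008) imitate the greedy algorithm with one online learner per position. ConSeqOpt (Dey et al., 2012) does so with one cost-sensitive classifier per position. SCP obtains the same order of error with one learner. Harvey et al. (2020) obtain $(1-1/e-\varepsilon)$-regret $O(\sqrt{kT\ln(N/k)})$ for rank-$k$ matroids on $N$ elements. Pasteris et al. (2024) use independent draws from exponential weights for a class of submodular bandits.

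The second line proves limits. Nemhauser and Wolsey (1978) and Feige (1998) bound the approximation ratio of efficient algorithms, but not their statistical error. Streeter and Golovin prove a square-root lower bound on regret at ratio 1. That bound cannot extend to ratio $1-1/e$ for unrestricted learners, since exponential weights over all $N^k$ lists, at a constant learning rate, has error $O(k\ln N/T)$ there. A lower bound for (1) must therefore use the way the policy class is accessed. Hazan and Koren (2016) prove oracle lower bounds for online learning. Closest to our argument is that of Okoroafor (2026) for multicalibration, in which an ERM oracle never reveals a set of planted hypotheses.

Our hard instance also hides planted policies, and we locate the threshold at which they become visible. Our upper bound builds on the extension $\min_L\{f(L)+\sum_s z_s\,b(s|L)\}$ and the continuous-time analysis of Calinescu et al. (2007). The new ingredient is a sharp version of their inequality in which items are drawn from a mismatched distribution, at a relative-entropy price (Lemma 2).

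## 3 Background

Let $\mathcal S$ be a finite set of items. Each state $x$ has a monotone submodular reward $f_x:2^{\mathcal S}\to[0,1]$ with $f_x(\emptyset)=0$. The value of a list is the value of its set of items. (Ross et al. also allow order-dependent rewards, which our upper bound does not cover.) We write $b(s|L)=f(L\cup\{s\})-f(L)$. A *hit reward* is one of the form $f(L)=\mathbf 1[L\cap A\neq\emptyset]$.

### 3.1 Learning Problem

States are drawn from a distribution $D$. The class $\Pi$ is an indexed family of $N\ge2$ policies, each mapping states to items. For $k\ge2$, let

$$\mathrm{OPT}=\max_{\pi_1,\dots,\pi_k\in\Pi}\mathbb E_{x\sim D}\,f_x(\{\pi_1(x),\dots,\pi_k(x)\}).$$

A **reduction** receives $T$ independent examples $(x_t,f_{x_t})$ and accesses $\Pi$ only through adaptive oracle calls. In each call it submits an arbitrary real score $\sigma$ of the prediction vector $(\pi(x_1),\dots,\pi(x_T))$, and asks for one of two answers:

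- a policy maximizing $\sigma$, with ties broken uniformly at random;
- a policy sampled with probability proportional to $e^{\sigma}$.

Returned policies may be evaluated on any state. The reduction finally outputs any map from states to lists of $m$ items. Its *value* is the expected reward on a fresh state, averaged over the sample and all randomness.

Maximizing calls include cost-sensitive classification, and sampling calls include Weighted Majority (Littlestone and Warmuth, 1994). Thus ConSeqOpt, and SCP with Weighted Majority over $\Pi$, are reductions. A *$q$-wise oracle* is the stronger oracle that scores and returns $q$-tuples of policies jointly.

### 3.2 The Curve

Throughout, let

$$c=\frac{k\ln N}{T},\qquad \alpha=(1-1/k)^m,\qquad \kappa=\frac{\alpha m}{k-1},$$

$$\rho(\theta)=1-(1-\theta/k)^m,\qquad \psi(\theta)=\theta-1-\ln\theta .$$

For $d\ge0$, let $\theta(d)\in(0,1]$ solve $\psi(\theta)=d$, and put $h(d)=\rho(\theta(d))$. **The curve $\Psi$ is the largest convex function below $h$ on $[0,\infty)$.** Lemma 1 shows that $\Psi=h$ when $m\le4k-3$, and that the two differ once $m\ge4k$.

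To see where the curve comes from, suppose each of $k$ optimal policies succeeds on its own $1/k$ share of the states. A decoy that succeeds with probability $\theta/k$ looks equally good on the sample with probability about $e^{-T\psi(\theta)/k}$. Among $N$ decoys, many do so when $\psi(\theta)<c$. A list of $m$ decoys earns only $\rho(\theta)$. Mixing states with different values of $\theta$ gives the convex envelope.

## 4 Optimal List Prediction with a Single Learner

> **Algorithm 1.** Input: learning rate $\eta>0$. Let $P_1$ be uniform on $\Pi$. For $t=1,\dots,T$:
>
> 1. Observe $x_t$, and let $p_t$ be the law of $\pi(x_t)$ for $\pi\sim P_t$. Predict $m$ independent draws from $p_t$.
> 2. Observe $f=f_{x_t}$. For a distribution $\nu$ over lists of fewer than $m$ items, put $r_\nu(s)=\mathbb E_{L\sim\nu}\,b(s|L)$. Choose $\nu_t$ to minimize
> $$H_t(\nu)=\mathbb E_{L\sim\nu}f(L)+\frac k\eta\,\mathbb E_{s\sim p_t}\big[e^{\eta r_\nu(s)}-1\big].$$
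> 3. Set $P_{t+1}(\pi)\propto P_t(\pi)\exp\big(\eta\, r_{\nu_t}(\pi(x_t))\big)$.
>
> Output $m$ independent draws from $P_t$, for one uniformly random $t\le T$.

As in SCP, an item is rewarded with its average marginal benefit over partial lists. SCP averages over the prefixes of one sampled list, with fixed discounts. Algorithm 1 instead chooses the partial lists by convex minimization.

The update is simple for a hit reward with $p_t(A)=\theta/k$ and $m\ge2$. It multiplies the weight of every successful policy by $1/\theta$, clipped to $[1,e^\eta]$. An example therefore counts according to how well the whole distribution covers it. It is not discounted because one list happened to cover it early.

### 4.1 Theoretical Guarantees

Let $a_\eta$ be the largest number $a$ such that

$$a\,(1-\psi(\theta)/\eta)\le\rho(\theta)\quad\text{for all }\theta\in(0,1].\tag{2}$$

Then $0<a_\eta\le1-\alpha$. Let $G_t$ be the expected reward of the list predicted in round $t$.

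**Theorem 1.** *For every sequence of states and all $\pi_1,\dots,\pi_k\in\Pi$, Algorithm 1 satisfies*

$$\sum_{t=1}^T G_t\ \ge\ a_\eta\left(\sum_{t=1}^T f_{x_t}(\{\pi_1(x_t),\dots,\pi_k(x_t)\})-\frac{k\ln N}{\eta}\right).$$

*For each $v\in(0,1]$, there is an $\eta$ depending only on $k$, $m$ and $c/v$ for which the value is at least*

$$v\,\Psi(c/v)$$

*whenever $\mathrm{OPT}\ge v$. At a loss of $\varepsilon$ in value, the algorithm can be run as a reduction using $T\cdot\mathrm{poly}(|\mathcal S|,k,m,1/\varepsilon)$ sampling calls, reward evaluations and arithmetic operations.*

**Corollary 1.** *With this $\eta$ and $\mathrm{OPT}\ge v$, Algorithm 1 has value at least*

$$(1-\alpha)v-\kappa\sqrt{2vc}-2(1-\alpha)c .$$

The leading regret term proved for SCP is $2\sqrt{\min(m,k)\ln N/T}$. For $v=1$ and small $c$, the comparison is as follows.

| List length | SCP bound | Corollary 1 |
|---|---|---|
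| $m\ll k$ | $2\sqrt{m/k}\,\sqrt c$ | about $(m/k)\sqrt{2c}$ |
| $m=k\to\infty$ | $2\sqrt c$ | $e^{-1}\sqrt{2c}$ |
| $m\gg k$ | $2\sqrt c$ | at most $\frac m{k-1}e^{-m/k}\sqrt{2c}$ |

## 5 Limits of Reductions

### 5.1 Arbitrary Reductions

We now show that hit rewards already force the curve $\Psi$. Here and below, $C$ is a sufficiently large absolute constant.

**Theorem 2.** *Let $v\in(0,1]$, $\delta,\varepsilon\in(0,1/2]$, $Q\ge1$ and $1\le q\le k$. Put $\Lambda=\ln(N/Q)$, and suppose that*

$$\Lambda\ge C\delta^{-2}\ln^2(km/\varepsilon)\qquad\text{and}\qquad (q-1)T\le\delta k^2\Lambda/32 .$$

*For every reduction making at most $Q$ calls to a $q$-wise oracle, there is an instance with hit rewards, $O(km^2/\varepsilon)$ items and $\mathrm{OPT}=v$ on which its value is at most*

$$v\,\Psi\!\left(\frac{(1-\delta)(k-1)\Lambda}{vT}\right)+\varepsilon .$$

For the ordinary oracle, $q=1$, there is no restriction on $T$.

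**Corollary 2.** *Fix $k$, $m$ and $v$, and let $N,T\to\infty$ with $k\ln N/T\to c>0$. Among reductions making $N^{o(1)}\mathrm{poly}(|\mathcal S|)$ calls, the best value that can be guaranteed on instances with $\mathrm{OPT}\ge v$ lies between*

$$v\,\Psi(c/v)-o(1)\qquad\text{and}\qquad v\,\Psi\big((1-1/k)\,c/v\big)+o(1).$$

By Lemma 1, the coefficient $\kappa\sqrt2$ in Corollary 1 is therefore optimal up to a factor $\sqrt{1-1/k}$.

The theorem also applies to the benchmark $1-1/e$ used in (1). Take $m=k$, $v=1$, $Q=\sqrt N$, $\delta=1/2$ and $\varepsilon=k^{-2}$, with $\ln N$ at least a large multiple of $\ln^2k$. Here $1-\alpha=1-1/e+\Theta(1/k)$. Every reduction then falls short of $1-1/e$ by $\Omega(\sqrt{k\ln N/T})$ on some instance, throughout the range $Ck\ln N\le T\le k^3\ln N/C$. Once $T\ge Ck^3\ln N$, Corollary 1 shows that there is no shortfall.

### 5.2 Data Starvation

ConSeqOpt fills each position with a policy of largest empirical marginal benefit. Under a hit reward, an example stops contributing once it is covered. Its last $k$ classifiers are therefore trained on only $O(\alpha T)$ examples when $\mathrm{OPT}=1$. Ross et al. observed this effect experimentally. The next theorem bounds its cost from below.

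**Theorem 3.** *Let $m\ge k$, $c\le\alpha$ and $N\ge(mT)^C$. There is an instance with hit rewards and $\mathrm{OPT}=1$ on which ConSeqOpt, with exact maximization and random tie-breaking, has value at most*

$$1-\alpha-\tfrac1{10}\sqrt{\alpha c}.$$

To come within a small $\varepsilon$ of $1-\alpha$, Algorithm 1 needs $O(\kappa^2k\ln N/\varepsilon^2)$ examples. ConSeqOpt can still fail to do so with $\Omega(\alpha k\ln N/\varepsilon^2)$ examples. The ratio is of order $\alpha/\kappa^2=\Omega(e^{m/k}k^2/m^2)$. For $m=\lceil k\ln k\rceil$, this is $\Omega(k/\ln^2k)$.

These results leave some questions open. Algorithm 1 uses sampling calls, and we do not know whether maximizing calls alone attain $\Psi$. We have not determined the curve of unmodified SCP. Theorem 2 does not constrain a learner that inspects all of $\Pi$ directly.

## A Proofs of Theoretical Results

### A.1 Preliminaries

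We first record the properties of the curve.

**Lemma 1.**

*(a) For all $d\ge0$, $\ \big|\Psi(d)-(1-\alpha-\kappa\sqrt{2d})\big|\le2(1-\alpha)d$.*

*(b) The function $h$ is convex if $m\le4k-3$, and is not convex if $m\ge4k$.*

*(c) For each $d>0$ there is an $\eta>d$ with $a_\eta(1-d/\eta)\ge\Psi(d)$.*

*Proof.* (a) The polynomial $(1-1/k+u/k)^m=\alpha+\kappa u+\cdots$ has nonnegative coefficients that sum to 1. Hence $\kappa\le1-\alpha$, and for $u\in[0,1]$,

$$1-\alpha-\kappa u-(1-\alpha)u^2\le\rho(1-u)\le1-\alpha-\kappa u .$$

Take $u=1-\theta(d)$. Then $d=\sum_{j\ge2}u^j/j$ lies between $u^2/2$ and $u^2/(2(1-u)^2)$. This gives $\sqrt{2d}-2d\le u\le\sqrt{2d}$, so $h$ satisfies both claimed bounds. The upper bound passes to $\Psi\le h$. The lower bound passes to $\Psi$ because it is convex in $d$.

(b) We have $-h'(d)=\rho'(\theta)\,\theta/(1-\theta)$ at $\theta=\theta(d)$. So $h$ is convex exactly when this expression is nondecreasing in $\theta$. Its logarithmic derivative is

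$$\frac1{\theta(1-\theta)}-\frac{m-1}{k-\theta}.$$

This is nonnegative if $m\le4k-3$, and is negative at $\theta=1/2$ if $m\ge4k$.

(c) By (2), the line $y\mapsto a_{2d}(1-y/(2d))$ lies below $h$, so $\Psi(d)>0$. Since $h(y)\to0$ as $y\to\infty$, a supporting line of $\Psi$ at $d$ has negative slope. Write it as $a(1-y/\eta)$, with $a>0$ and $\eta>d$. It lies below $h$, so $a\le a_\eta$. ∎

Next fix a reward $f$ and a distribution $p$ on items. Let $G$ be the expected reward of $m$ independent draws from $p$. Given numbers $\theta_s\in(0,1]$ for $s\in\mathcal S$, define

$$z_s=\frac{kp_s}{\theta_s},\qquad V(L)=f(L)+\sum_sz_s\,b(s|L),\qquad K=\sum_sz_s\psi(\theta_s).$$

For $u\in[0,1]$, let $p^u$ give item $s$ probability

$$\frac{p_s(1-u/\theta_s)_+}{1-u/k},$$

and give the remaining probability to a blank that adds nothing to a list. This is a distribution because the numerators sum to at most $1-u$. Let $\mathbb E_u$ denote expectation over a list $L$ of $m-1$ independent draws from $p^u$. Put $Y=\min_{u\in[0,1]}\mathbb E_uV(L)$.

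**Lemma 2.** *For every $\eta>0$, $\ G\ge a_\eta(Y-K/\eta)$.*

*Proof.* Consider the measure $\mu_u=(1-u/k)p^u$ and the continuous, piecewise polynomial function

$$\Phi(u)=\int f\,d\mu_u^{\otimes m}.$$

We have $\Phi(0)=G$. Also $\Phi(1)=0$, since $\mu_1$ is supported on the blank.

Away from the points $\theta_s$, the mass of item $s$ decreases at rate $(z_s/k)\mathbf 1[\theta_s>u]$, and the total mass decreases at rate $1/k$. The product rule and the symmetry of $f$ in the $m$ draws give

$$-\Phi'(u)=\frac mk\Big(1-\frac uk\Big)^{m-1}\,\mathbb E_u\Big[f(L)+\sum_{s:\theta_s>u}z_s\,b(s|L)\Big].$$

The factor in front is $\rho'(u)$. Let $Z(u)=\sum_{s:\theta_s\le u}z_s$. The expectation is nonnegative, and since $b\le1$ it is at least $Y-Z(u)$.

For $y\ge0$, put $\tau(y)=\sup\{u\in[0,1]:Z(u)\le y\}$. This is positive because $Z$ vanishes near 0. Since $Z$ is nondecreasing, exchanging the order of integration gives

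$$G\ge\int_0^1\rho'(u)\,(Y-Z(u))_+\,du=\int_0^Y\rho(\tau(y))\,dy .$$

Similarly, since $\psi(1)=0$ and $\psi'\le0$ on $(0,1]$,

$$K=\int_0^1-\psi'(u)\,Z(u)\,du\ \ge\ \int_0^Y\psi(\tau(y))\,dy .$$

Apply (2) at $\theta=\tau(y)$ and integrate over $y\in[0,Y]$. This gives $G+a_\eta K/\eta\ge a_\eta Y$. ∎

Lemma 2 controls the minimization in Algorithm 1. Let $H$ be the objective of step 2 for the pair $(f,p)$.

**Lemma 3.** *$a_\eta\min_\nu H(\nu)\le G$.*

*Proof.* Given $\nu$, set $\theta_s=e^{-\eta r_\nu(s)}$, so that $z_s=kp_se^{\eta r_\nu(s)}$. Then

$$K=k-\sum_sz_s+\eta\sum_sz_sr_\nu(s).$$

Differentiating $H$, and substituting this expression for $K$, gives

$$\frac{\partial H}{\partial\nu(L)}=V(L),\qquad H(\nu)=\mathbb E_{L\sim\nu}V(L)-K/\eta .\tag{3}$$

A minimizer exists by compactness. At a minimizer, first-order optimality gives $\mathbb E_\nu V=\min_{|L|<m}V(L)\le Y$. Hence $H(\nu)\le Y-K/\eta$, and Lemma 2 applies. ∎

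### A.2 Proofs of Main Results

#### Proof of Theorem 1

Write $r_t=r_{\nu_t}$. Since $P_{T+1}(\pi_j)\le1$ and $\ln y\le y-1$, each $j$ satisfies

$$\eta\sum_tr_t(\pi_j(x_t))\le\ln N+\sum_t\mathbb E_{s\sim p_t}\big[e^{\eta r_t(s)}-1\big].$$

Monotonicity and submodularity give

$$f_{x_t}(\{\pi_1(x_t),\dots,\pi_k(x_t)\})\le\mathbb E_{L\sim\nu_t}f_{x_t}(L)+\sum_{j=1}^kr_t(\pi_j(x_t)).$$

Summing over $t$, the comparator's total reward is at most $k\ln N/\eta+\sum_tH_t(\nu_t)$. Lemma 3 now proves the first claim.

For independent examples, $P_t$ is independent of $x_t$. The value of the output is therefore

$$\frac1T\sum_t\mathbb E\,G_t\ge a_\eta(\mathrm{OPT}-c/\eta).$$

Lemma 1(c) with $d=c/v$ proves the second claim.

*Implementation.* Let $\varepsilon\in(0,1)$. If $a_\eta\le\varepsilon$, the guarantee is vacuous, so assume $a_\eta>\varepsilon$. For $\eta\ge1$, taking $\theta=e^{1-\eta}$ in (2) gives $a_\eta\le m\eta e^{1-\eta}\le me^{1-\eta/2}$. Hence $e^\eta\le(em/\varepsilon)^2$, which also holds for $\eta<1$.

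By the argument above, it suffices to find in each round a $\nu_t$ with $a_\eta\,\mathbb E H_t(\nu_t)\le G_t+\varepsilon$. Put $\varepsilon'=\varepsilon/6$.

A draw from $P_t$ is one sampling call. Replace $p_t$ by the empirical law $\hat p$ of $J$ draws. This changes $G_t$ by at most $m\|p_t-\hat p\|_1$, and changes $H_t$ uniformly by at most $ke^\eta\|p_t-\hat p\|_1$. Since $\mathbb E\|p_t-\hat p\|_1\le\sqrt{|\mathcal S|/J}$, a polynomial $J$ makes both changes at most $\varepsilon'$ in expectation.

For $\hat p$ we use conditional gradient steps (Frank and Wolfe, 1956). Given $\nu$, form $\theta_s$ and $V$ as in Lemma 3. Then $0\le V\le1+ke^\eta$, and $u\mapsto\hat p^{\,u}$ is $O(e^\eta)$-Lipschitz in $\ell_1$. So $\mathbb E_uV\le Y+\varepsilon'/2$ on an interval of inverse-polynomial length.

Draw $u$ uniformly, and then draw $L$ as in $\mathbb E_u$. By Markov's inequality, $V(L)\le Y+\varepsilon'$ with inverse-polynomial probability. The best of polynomially many trials therefore has $\mathbb EV(L)\le Y+2\varepsilon'$.

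Move to $\nu'=(1-\gamma)\nu+\gamma\delta_L$. The second derivative of $H$ along the segment from $\nu$ to $\delta_L$ is at most $k\eta e^\eta$. By (3) and Lemma 2,

$$\mathbb EH(\nu')\le(1-\gamma)H(\nu)+\gamma\big(G/a_\eta+2\varepsilon'+\gamma k\eta e^\eta\big).$$

Take $\gamma=\varepsilon'/(1+k\eta e^\eta)$, and start from the empty list, where $H\le ke^\eta$. Polynomially many steps give $\mathbb EH\le G/a_\eta+4\varepsilon'$. Since $a_\eta\le1$, the total loss is at most $6\varepsilon'=\varepsilon$. ∎

#### Proof of Theorem 2

We bound the value on a random instance. Some fixed instance then satisfies the same bound.

*The instance.* Let $d=(1-\delta)(k-1)\Lambda/T$. In one dimension, the convex envelope is an infimum over two-point mixtures. So there are $\theta_1,\theta_2\in(0,1]$ and $w_1,w_2\ge0$ with

$$w_1+w_2=v,\qquad\sum_iw_i\psi(\theta_i)=d,\qquad\sum_iw_i\rho(\theta_i)\le v\Psi(d/v)+\varepsilon/8 .$$

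Take $n=k\lceil24m^2/\varepsilon\rceil$ items. Put $r_i=\lceil n\theta_i/k\rceil/n$, so that $\theta_i\le kr_i\le1$ and $r_i\ge1/n$. Also put $w_0=1-v$ and $r_0=0$.

A state consists of a type $i\in\{0,1,2\}$, drawn with probability $w_i$, and an independent uniform index in $[M]$. Choose $M$ so large that the $T$ training indices and the test index are distinct except with probability $\varepsilon/8$. We condition on distinct indices from now on.

Independently for each state $x$ of type $i$, choose a uniform set $A_x$ of $r_in$ items, and let $f_x$ be its hit reward. The class has two kinds of policies, generated independently across states.

- Each of $N-k$ *decoys* predicts an independent uniform item.
- There are $k$ *planted* policies. On a state of type 1 or 2, one of them, chosen uniformly, predicts a uniform item of $A_x$. The others predict independent uniform items outside $A_x$. On a state of type 0, all predict independent uniform items.

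The planted list has value $v$, and no list does better.

*Coupled runs.* Attach an independent Gumbel variable to each pair of a call and a tuple of policy indices. A sampling call returns the tuple that maximizes its score plus this variable. A maximizing call uses the variable to break ties. This implements the oracle, and deleting policies outside an answer does not change that answer.

For a set $J$ of planted policies, let *run $J$* be the execution in which all other planted policies are deleted. All runs share the same sample and random choices.

*The value without planted policies.* The output of run $\emptyset$ is independent of the test state's set $A_x$. On a test state of type $i\in\{1,2\}$, it therefore succeeds with probability at most

$$1-\Big(1-\frac{r_in}{n-m}\Big)^m\le\rho(\theta_i)+\frac{m(m+1)}{n-m}\le\rho(\theta_i)+\frac\varepsilon8 .$$

So run $\emptyset$ has value at most $v\Psi(d/v)+\varepsilon/4$. The true execution agrees with run $\emptyset$ unless some answer contains a planted policy. It remains to bound the probability of that event by $3\varepsilon/8$.

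*The likelihood ratio of one planted policy.* Fix a training state and its set $A_x$. Let $\ell$ be the density of one planted prediction relative to a uniform prediction. On type 0, $\ell=1$. On type $i\in\{1,2\}$, write $\theta=kr_i$. Then $\ell=1/\theta\le n$ on a hit, and $\ell=(k-1)/(k-\theta)$ on a miss.

Under the planted law, $\mathbb E[1/\ell]=1$, and on type $i\in\{1,2\}$,

$$\mathbb E\,\psi(1/\ell)=\frac{\psi(\theta)}k+\frac{k-1}k\,\psi\Big(1+\frac{1-\theta}{k-1}\Big)\le\frac{\psi(\theta)}{k-1}\le\frac{\psi(\theta_i)}{k-1}.$$

Here we used $\psi(1+y)\le y^2/2$ for $y\ge0$, and $(1-\theta)^2/2\le\psi(\theta)$.

Set $\gamma=\delta/(4\ln(en))$. For $y\ge1/n$,

$$y^{-\gamma}-1+\gamma(y-1)\le\gamma(1+\gamma)n^\gamma\,\psi(y).$$

Indeed, both sides vanish to first order at $y=1$, and their second derivatives are ordered on $[1/n,\infty)$. Also $(1+\gamma)n^\gamma\le e^{\delta/4}$ and $(1-\delta)e^{\delta/4}\le1-\delta/2$. Taking $y=1/\ell$ and averaging over types gives

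$$\mathbb E\,\ell^\gamma\le1+\gamma(1-\delta/2)\Lambda/T .$$

For a planted policy $\pi$, let $\ell_\pi$ be the product of these ratios over the $T$ training states. Let $B_\pi$ be its number of training hits, so that $\mathbb Ee^{B_\pi}\le e^{2T/k}$. Markov's inequality and the assumption on $\Lambda$ give

$$\Pr\big[\ell_\pi>e^{(1-\delta/4)\Lambda}\big]\le e^{-\gamma\delta\Lambda/4}\le\frac{\varepsilon}{8k},\qquad \Pr\Big[B_\pi>\frac{2T}k+\ln\frac{8k}\varepsilon\Big]\le\frac\varepsilon{8k}.$$

Let $\mathcal T$ be the event that neither deviation occurs for any planted policy. Then $\Pr[\mathcal T]\ge1-\varepsilon/4$.

*The likelihood ratio of several planted policies.* Let $|J|=j\le q$, and consider a training state of type $i\in\{1,2\}$. The joint density of the predictions of $J$, relative to independent uniform predictions, is

- $(1-j/k)(1-r_i)^{-j}$ if none of them hits;
- $(kr_i)^{-1}(1-r_i)^{-(j-1)}$ if exactly one hits;
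- zero otherwise.

Dividing by the product of the individual densities gives at most 1 in the first case, and $(1-1/k)^{-(j-1)}$ in the second. On $\mathcal T$, the joint likelihood ratio over the sample is therefore at most

$$\prod_{\pi\in J}\ell_\pi\exp\Big(\frac{(q-1)B_\pi}{k-1}\Big)\le W^j,\qquad W=\frac{8k}\varepsilon\,e^{(1-\delta/8)\Lambda}.$$

The inequality uses $q\le k$ and $2(q-1)T/(k(k-1))\le\delta\Lambda/8$.

*The planted policies stay hidden.* Let $E_J$ be the event that some answer in run $J$ meets $J$, and the first such answer contains all of $J$. If the true execution ever returns a planted policy, let $J$ be the planted members of the first such answer. Then $1\le|J|\le q$, and $E_J$ occurs.

The event $E_J$ depends on the policies in $J$ only through their training predictions, because none of them is revealed before the answer in question.

Let $\Pr_0$ be the law under which the members of $J$ are generated as decoys. Under $\Pr_0$, all policies in run $J$ are exchangeable, and at most $qQ$ of them are returned. Since $N\ge2k$,

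$$\Pr\nolimits_0[E_J]\le\Big(\frac{qQ}{N-k}\Big)^j\le(2ke^{-\Lambda})^j .$$

A change of measure gives $\Pr[E_J\cap\mathcal T]\le W^j\Pr_0[E_J]$. There are at most $k^j$ sets of size $j$, so

$$\sum_J\Pr[E_J\cap\mathcal T]\le\sum_{j\ge1}\Big(\frac{16k^3}\varepsilon\,e^{-\delta\Lambda/8}\Big)^j\le\frac\varepsilon8 .$$

Together with $\Pr[\mathcal T]\ge1-\varepsilon/4$, this gives the required bound of $3\varepsilon/8$. All the error terms sum to less than $\varepsilon$. ∎

#### Proofs of Corollaries 1 and 2

Corollary 1 combines Theorem 1 with Lemma 1(a). For Corollary 2, let $\delta$ and $\varepsilon$ tend to zero slowly in Theorems 1 and 2. Then $\Lambda=(1-o(1))\ln N$, and the convex function $\Psi$ is continuous on $(0,\infty)$. ∎

#### Proof of Theorem 3

Let $\xi=\sqrt{c/\alpha}$, which lies in $[T^{-1/2},1]$, and put $\theta=1-\xi/8$. States are uniform on a large finite set. There are two items, and a list is rewarded when it contains the first. We generate three kinds of policies, independently across states.

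- There are $k$ planted policies. Exactly one of them, chosen uniformly, hits on each state.
- There are $N_1=\lceil N^{1/4}\rceil$ *strong* decoys. Each hits independently with probability $1/k$.
- The remaining policies, at least $N/2$ of them, are *weak* decoys. Each hits independently with probability $\theta/k$.

Thus $\mathrm{OPT}=1$. Condition on the training and test states being distinct, which fails with arbitrarily small probability. Couple the tie-breaking as in the previous proof.

*Planted policies are rarely selected.* The first planted policy to be selected is also selected in the run with the other planted policies deleted. In that run it is exchangeable with the strong decoys. So the probability that any planted policy is selected is at most $km/N_1$.

*The last $k$ positions rarely select a new strong decoy.* Fix a strong decoy $g$ and a position $i>m-k$. Run ConSeqOpt with $g$ deleted, and let $U$ be the set of examples still uncovered before position $i$. Some planted policy always covers at least a $1/k$ fraction of the uncovered examples. Hence

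$$|U|\le(1-1/k)^{m-k}T\le4\alpha T .$$

Let $E$ be the event that $g$ beats this run's winner at position $i$, with tie-breaking included. If the true run first selects $g$ at position $i$, then $E$ occurs. Conversely, if $E$ occurs, then the run that includes $g$ selects it at position $i$ or earlier.

Let $\Pr_0$ be the law under which $g$ is a weak decoy. By exchangeability, $\Pr_0[E]\le2m/N$.

The set $U$ is independent of $g$, and $E$ depends on the predictions of $g$ only on $U$. The likelihood ratio of those predictions has second moment under $\Pr_0$ at most

$$\Big(1+\frac{(1-\theta)^2}{\theta(k-\theta)}\Big)^{4\alpha T}\le\exp\Big(\frac{16\alpha T(1-\theta)^2}k\Big)=N^{1/4}.$$

The Cauchy–Schwarz inequality gives $\Pr[E]\le\sqrt{2m}\,N^{-3/8}$.

*The value.* Take a union bound over the $kN_1$ pairs $(g,i)$. Except with probability $O(m^2N^{-1/8})$, the output contains no planted policy and at most $m-k$ distinct strong decoys. For large $C$, the exceptional probability, including the event of repeated states, is at most $\xi/45$.

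Outside the exceptional event, the list fails on the test state with probability at least

$$(1-1/k)^{m-k}(1-\theta/k)^k=\alpha\Big(1+\frac{1-\theta}{k-1}\Big)^k\ge\alpha(1+\xi/8).$$

The expected failure probability is therefore at least

$$\alpha(1+\xi/8)(1-\xi/45)\ge\alpha(1+\xi/10)=\alpha+\tfrac1{10}\sqrt{\alpha c}.$$

Some fixed instance satisfies the same bound. ∎
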